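# Fewest sensing links for holding polygonal formations in space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the plane, a closed daisy chain of $n$ links can stabilize a regular polygon without communication or a common frame. We determine how much of this economy survives in three dimensions. The agents are single integrators whose frames share only their handedness. They use memoryless, time-invariant $C^1$ laws, and the formation must be at rest and locally exponentially stable. A generic skew polygon then requires exactly $\lfloor (n-3)/4\rfloor$ chords in addition to its sides. A flat polygon with no three collinear corners requires exactly $\lceil (n-3)/2\rceil$. If the sensing graph is unrestricted and $n\ge5$, the minimum numbers of links are $\lceil (6n-9)/5\rceil$ and $\lceil (3n-6)/2\rceil$ respectively, whereas a rigid graph has at least $3n-6$. Without a common handedness, the generic minimum rises to $\lceil (3n-6)/2\rceil$.

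## 1. Introduction

Every pair of neighbors in a formation has to be kept within sensing range, so the number of such pairs is a basic cost of a control scheme (see Oh et al. (2015)). Distance-based control (Krick et al. (2009)) needs neither communication nor a common frame. Its price is a rigid graph, with at least $2n-3$ links in the plane and $3n-6$ in space. Garcia de Marina et al. (2017) showed that this price can be avoided for a class of planar polygons that includes the regular ones. A daisy chain is enough, with one closing link to set the scale. Since a connected graph has at least $n-1$ links, the planar count leaves almost nothing to gain.

This paper finds how far the saving extends when the agents move in space. We ask how many chords must be added to the closed daisy chain, and how many links are needed if the graph can be chosen freely. We consider memoryless $C^1$ laws with a common handedness, and local exponential stability at rest. The exact answers are as follows.

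| Target | Chords ($n\ge3$) | Links, any graph ($n\ge5$) |
|---|---|---|
| Generic | $\lfloor (n-3)/4\rfloor$ | $\lceil (6n-9)/5\rceil$ |
| Flat, no three corners collinear | $\lceil (n-3)/2\rceil$ | $\lceil (3n-6)/2\rceil$ |

In particular, the closed chain alone holds a generic skew polygon if and only if $n\le6$. A regular polygon needs about twice as many chords as a generic one. All four values are attained with at most three neighbors per agent.

The closest earlier work is the weak rigidity theory of Jing et al. (2018); see also Kwon and Ahn (2020). Jing et al. stabilize formations on non-rigid graphs in any dimension, provided that a suitable gain matrix is found. We prove that gains exist on optimal graphs, and we give a weakly rigid polygon for which no law of our class works. Zhao et al. (2026) and Bautista Villar et al. (2026) control shapes on trees, but in the plane and with communication. In space, the scheme of Liu and de Queiroz (2021) uses $3n-6$ links.

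Affine formation control (Lin et al. (2016)) needs four neighbors per follower, hence about $2n$ links. This is the smallest count we know of for generic spatial shapes without communication or a common frame. For generic flat shapes it needs three neighbors, so an upper bound of order $3n/2$ is to be expected there. Our contribution in the flat case is the lower bound, the exact value and the removal of genericity.

Several of our tools are classical. One lower bound is the body-and-hinge count of molecular rigidity (Tay and Whiteley (1984); Katoh and Tanigawa (2011)). The other is a fixed-mode argument in the spirit of Wang and Davison (1973). The gains come from the method of Fisher and Fuller (1958), which Yu et al. (2009) applied to formations. The main work is to build graphs that meet the lower bounds and have the nested nonzero minors that this method requires.

Section 2 describes the model and Section 3 proves the lower bounds. Section 4 shows how to grow a stable formation, and Section 5 derives the exact counts. Examples and conclusions follow in Sections 6 and 7.

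## 2. Notations and definitions

Consider $n\ge3$ agents with positions $p_i\in\mathbb R^3$ and an undirected graph $\mathbb G=(\mathcal V,\mathcal E)$, whose edges we call *links*. The set of neighbors of $i$ is $\mathcal N_i$, and an agent with one neighbor is a *leaf*. The *closed daisy chain* is the cycle $1,2,\dots,n,1$. Any other link is a *chord*.

The *target* is $q=(q_1,\dots,q_n)$. Throughout the paper, **no three of its corners $q_i$ are collinear**. The target is *flat* if all its corners lie in one plane. A statement holds for *generic* $q$ if it holds outside the zero set of a nonzero polynomial. In particular, we may assume that no four corners of a generic target are coplanar. Let $\mathcal S$ be the set of translated and rotated copies of $q$.

The closed loop is
$$\dot p_i=f_i(z_i),\qquad z_i=(p_j-p_i)_{j\in\mathcal N_i}.\tag{1}$$
A law is *admissible* if it is $C^1$ near $\mathcal S$, vanishes on $\mathcal S$, and satisfies
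$$f_i(Qz_i)=Qf_i(z_i)\quad\text{for all }Q\in SO(3).\tag{2}$$
Condition (2) lets each agent work in an arbitrary right-handed frame. The rotation matrices of Garcia de Marina et al. (2017) presuppose the planar version of this common handedness. The functions $f_i$ may be designed with full knowledge of $q$.

We say that $\mathbb G$ *holds* $q$ if there are an admissible law and constants $c_0,\gamma>0$ such that
$$\operatorname{dist}(p(t),\mathcal S)\le c_0e^{-\gamma t}\operatorname{dist}(p(0),\mathcal S)$$
for all $p(0)$ close enough to $\mathcal S$.

A *rigid motion* is a vector field $\tau(x)=\omega\times x+\beta$. It is determined by its values at three corners. The displacements $v=(\tau(q_1),\dots,\tau(q_n))$ form a six-dimensional space $T$, which is the tangent space of $\mathcal S$ at $q$.

A linear functional of $v\in\mathbb R^{3n}$ is *sensed* by $i$ if it vanishes on $T$ and depends only on the $v_j$ with $j\in\mathcal N_i\cup\{i\}$. For example, $i$ senses
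$$\ell_{jk}(v)=\langle q_j-q_k,\,v_j-v_k\rangle\tag{3}$$
whenever $j,k\in\mathcal N_i\cup\{i\}$. By counting dimensions, a leaf senses only the multiples of the functional (3) of its link. An agent of degree two senses only the span of the three functionals (3) of its triangle.

Let $J$ be the Jacobian of (1) at $q$. The law vanishes on $\mathcal S$, so the three rows of $J$ belonging to agent $i$ are sensed by $i$.

**Lemma 1.** *An admissible law makes $\mathcal S$ exponentially stable if and only if $J$ has $3n-6$ eigenvalues with negative real part. In that case $\ker J=T$.*

*Proof.* The group of translations and rotations acts freely and properly near $\mathcal S$. By (2), the closed loop descends to a $C^1$ vector field on the quotient, in which $\mathcal S$ is an equilibrium point. The Jacobian at this point is the map induced by $J$ on $\mathbb R^{3n}/T$. An equilibrium of a $C^1$ field is exponentially stable if and only if its Jacobian is Hurwitz (Khalil (2002), Corollary 4.3). ∎

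**Lemma 2.** *Let $\mathbb G$ be connected, and let $J$ be a matrix whose rows are sensed by the corresponding agents. Suppose that $(Jv)_i=-\kappa_i\ell_{ij}(v)(q_i-q_j)$, with $\kappa_i\in\mathbb R$, for each leaf $i$ with neighbor $j$. Then $J$ is the Jacobian of an admissible law.*

*Proof.* A leaf uses
$$f_i=-\tfrac{\kappa_i}{2}\left(\|p_i-p_j\|^2-\|q_i-q_j\|^2\right)(p_i-p_j).\tag{4}$$
For any other agent, let $z_i^*$ be the value of $z_i$ at $q$. Write its rows of $J$ as a linear map $L_i$ of the variation of $z_i$. Gram–Schmidt orthogonalization of two relative positions, completed by their cross product, gives a smooth map $F(z_i)\in SO(3)$ with $F(Qz_i)=QF(z_i)$. After right multiplication by a constant we have $F(z_i^*)=I$. Set
$$f_i(z_i)=F(z_i)\,L_i\!\left(F(z_i)^Tz_i-z_i^*\right).\tag{5}$$
This law is admissible. Its derivative at $z_i^*$ is $L_i$, because $L_i$ annihilates the infinitesimal rotations of $z_i^*$. ∎

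## 3. Hinges, repeated measurements and lower bounds

A graph can fail in two ways. There may be a deformation that no agent sees. Alternatively, every deformation may be seen while the three inputs per agent cannot react to all of them.

### 3.1 Deformations that no agent sees

Suppose that $\mathbb G$ holds $q$ and has $\lambda$ leaves. It is connected, since otherwise translating one component would give a vector of $\ker J$ outside $T$. Call the other $n-\lambda$ agents *inner*. There are $|\mathcal E|-\lambda$ links between inner agents.

Assign a rigid motion $\tau_i$ to each inner agent. For each link $ij$ between inner agents, require $\tau_i-\tau_j$ to vanish at $q_i$ and $q_j$. This imposes five linear conditions, since the rotation about the link remains free.

The formula $v_j=\tau_i(q_j)$, for inner $i$ and $j\in\mathcal N_i\cup\{i\}$, now defines a displacement without ambiguity. Each agent moves rigidly together with its neighbors, so $Jv=0$. The map $(\tau_i)\mapsto v$ is injective, since three corners determine $\tau_i$. Lemma 1 gives $6(n-\lambda)-5(|\mathcal E|-\lambda)\le6$, that is,
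$$5|\mathcal E|\ge6n-6-\lambda.\tag{6}$$

If $q$ is flat, use only the rigid motions whose values on its plane are normal to that plane. They form a three-dimensional space, and each link imposes two conditions. The resulting $v$ is normal at every corner, and the elements of $T$ with this property form a three-dimensional space. Hence $3(n-\lambda)-2(|\mathcal E|-\lambda)\le3$, that is,
$$2|\mathcal E|\ge3n-3-\lambda.\tag{7}$$

### 3.2 Inputs that are wasted

Let $n_2$ be the number of agents of degree two, and let $\delta$ be the number of links joining two such agents. The functional (3) of such a link belongs to the triangles of both endpoints. Therefore the rows of $J$ belonging to agents of degree two span at most $3n_2-\delta$ dimensions. Each leaf adds at most one dimension, and each remaining agent at most three. Thus $3n-6=\operatorname{rank}J\le3n-2\lambda-\delta$, and
$$2\lambda+\delta\le6.\tag{8}$$

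**Proposition 3.** *Suppose that $\mathbb G$ holds $q$.*

1. *We have $|\mathcal E|\ge(6n-9)/5$. If $q$ is flat, then $|\mathcal E|\ge(3n-6)/2$.*
2. *If $\mathbb G$ is the closed daisy chain with $c$ chords, then $c\ge(n-6)/4$. If $q$ is also flat, then $c\ge(n-3)/2$.*

*Proof.* By (8) we have $\lambda\le3$, so the first statement follows from (6) and (7). The endpoints of $c$ chords touch at most $4c$ sides. Hence $n-4c\le\delta\le6$. The last claim is (7) with $\lambda=0$ and $|\mathcal E|=n+c$. ∎

**Remark 1.** Proposition 3 also covers smooth controllers with memory, in the following sense. Give agent $i$ a state $\xi_i\in\mathbb R^{k_i}$, and let $(\dot p_i,\dot\xi_i)$ be a $C^1$ function of $(z_i,\xi_i)$. Suppose that the set $\{p\in\mathcal S,\ \xi_i=h_i(z_i)\}$, with $h_i$ of class $C^1$, consists of equilibria and is exponentially stable.

The kernel of the Jacobian is again the tangent space of this set, because a perturbation of size $\epsilon$ along the kernel moves by $o(\epsilon)$ in any fixed time. Let $\eta_i$ be the variation of $\xi_i-h_i(z_i)$. Each row of agent $i$ is a sensed functional plus a linear function of $\eta_i$. Taking $\eta=0$ gives (6) and (7), and the rank count behind (8) gains $\sum_i k_i$ on both sides.

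## 4. Growing a stable formation

### 4.1 Assigning the gains

A *block* of agent $i$ consists of some directions in $\mathbb R^3$ and equally many functionals sensed by $i$. We consider ordered lists of blocks. An agent may have several blocks, but all its directions together must be linearly independent.

Regard each direction as a displacement of its agent alone. Let $B$ have these displacements as columns, and let $C$ have the functionals as rows. The list is *regular* if $CB$ is invertible, or equivalently if
$$v\in\operatorname{range}B,\quad Cv=0\quad\Longrightarrow\quad v=0.$$
It is *nested* if each of its initial segments is regular. For a leaf $i$ with neighbor $j$, the direction $q_i-q_j$ is called *radial*.

**Lemma 4.** *Suppose that a connected graph has a nested list with $3n-6$ directions. Suppose also that each leaf has just one block, whose only direction is radial. Then the graph holds $q$.*

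*Proof.* We construct by induction a block diagonal $K$ such that $-KM$ is Hurwitz, where $M=CB$. For one block, take $K=M^{-1}$. Otherwise split off the last block, of size $d$, and let $K'$ work for the leading submatrix $M_{11}$. The Schur complement $S=M_{22}-M_{21}M_{11}^{-1}M_{12}$ is invertible. Set $K=\operatorname{diag}(K',\epsilon S^{-1})$.

As $\epsilon\to0^+$, all but $d$ eigenvalues of $KM$ tend to those of $K'M_{11}$. Moreover,
$$\epsilon^{-d}\det(KM-\epsilon\mu I)\longrightarrow\det(K'M_{11})(1-\mu)^d$$
locally uniformly in $\mu\in\mathbb C$. The other $d$ eigenvalues are therefore $\epsilon(1+o(1))$, and a small $\epsilon$ completes the induction.

The matrix $J=-BKC$ has the same nonzero eigenvalues as $-KM$, with multiplicities. Apply Lemmas 2 and 1. ∎

### 4.2 Stages, tips and rails

A *stage* is a graph on a subset $\mathcal W$ of the agents, together with a nested list, such that:

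- **(S1)** a displacement of $\mathcal W$ is annihilated by all the functionals only if it is the restriction of a rigid motion;
- **(S2)** three agents, called the *tips*, have one direction each, and every other agent of $\mathcal W$ has three.

We write $u_i$ for the direction of a tip $i$. A stage has $3|\mathcal W|-6$ directions, and it remains a stage when a link is added. Each tip has two unused inputs. We will spend them on attaching new agents, some of which become the next tips.

A *pin* is a pair $(i,u)$ with $u\ne0$. A rigid motion *respects* it if $\tau(q_i)\in\mathbb Ru$. Three pins *lock* if only $\tau=0$ respects all of them.

**Lemma 5.** *Consider pins $(i,u_i),(j,u_j),(k,u_k)$ at distinct agents. Write $\sigma_{ij}=\langle u_i,q_i-q_j\rangle$, and similarly for the other pairs. The pins lock if $\langle u_k,g\rangle\neq0$, where*
$$g=\sigma_{ij}\sigma_{jk}(q_k-q_i)+\sigma_{ji}\sigma_{ik}(q_k-q_j).\tag{9}$$

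*Proof.* Let $\tau$ take the values $\alpha_iu_i$, $\alpha_ju_j$ and $\alpha_ku_k$ at the three corners. Since $\ell_{ij}$, $\ell_{jk}$ and $\ell_{ik}$ vanish on rigid motions,
$$\begin{bmatrix}\sigma_{ij}&\sigma_{ji}&0\\0&\sigma_{jk}&\sigma_{kj}\\\sigma_{ik}&0&\sigma_{ki}\end{bmatrix}\begin{bmatrix}\alpha_i\\\alpha_j\\\alpha_k\end{bmatrix}=0.$$
The determinant is $\langle u_k,g\rangle$. If it is nonzero, then $\tau$ vanishes at three corners. ∎

Each of our graphs contains an agent $o$ and two paths that start at $o$ and are otherwise disjoint. We call them the *rails* and fix them in advance. The graph is built outwards along the rails. The tips are $o$ and the current ends of the rails, except that the very last step may attach a leaf to $o$.

Two pins at distinct agents $i,j\ne o$ form a *good pair* if $\sigma_{ij}\sigma_{jo}\neq0$ or $\sigma_{ji}\sigma_{io}\neq0$. This means that $g\ne0$ in (9) with $k=o$. Each construction uses finitely many good pairs, none of which depends on $u_o$. We fix $u_o$ so that it is not orthogonal to any of their vectors $g$. With this convention, **every good pair that we use locks together with $(o,u_o)$**.

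A direction $u_i$ of a rail agent $i\neq o$ is *oblique* if $\sigma_{ij}\neq0$ for $j=o$ and for every $j$ on the other rail. Oblique pins on different rails form a good pair.

The *initial stage* is the path $s-o-t$, with oblique $u_s,u_t$ and the blocks
$$(u_s;\ell_{so}),\qquad(u_t;\ell_{to}),\qquad(u_o;\ell_{st}).$$
The first two leading minors of $CB$ are $\sigma_{so}$ and $\sigma_{so}\sigma_{to}$, which are nonzero. Property (S1) holds because a triangle is infinitesimally rigid. The whole list is then regular because the three pins lock.

### 4.3 Adding leaves and bridges

**Lemma 6.** *Let $a$ be a tip with at least two neighbors in a stage. Link a new agent $s$ to $a$, and choose $u_s$ with $\langle u_s,q_s-q_a\rangle\ne0$. If $(s,u_s)$ locks with the pins of the other two tips, then the list extends to a stage in which $s$ replaces $a$ as a tip.*

*Proof.* Append the block $(u_s;\ell_{sa})$ of agent $s$. If $v\in\operatorname{range}B$ and $Cv=0$, then $v$ vanishes on $\mathcal W$ by regularity of the old list. The equation $\ell_{sa}(v)=0$ then gives $v_s=0$. So the list is regular.

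Choose a linear map $v\mapsto\tau_v$ that recovers a rigid motion from its values at $a$ and two old neighbors of $a$. Agent $a$ senses the components of $w(v)=v_s-\tau_v(q_s)$. Append a block of $a$ with two directions that complete $u_a$ to a basis. Its functionals are the two components of $w$ orthogonal to $q_s-q_a$.

Now let $Cv=0$. Then $v$ agrees on $\mathcal W$ with a rigid motion $\tau=\tau_v$, and $\ell_{sa}(v)=\langle q_s-q_a,w(v)\rangle$. Hence $w(v)=0$, which proves (S1). If also $v\in\operatorname{range}B$, then $\tau$ respects the pins of the three new tips, so $v=0$. ∎

At the end of a rail we can always choose $u_s$ oblique, provided that $s$ later receives a second neighbor. Only the leaves of the final graph must have radial directions.

Next, let the tips be $s,t,o$, and let $a,b$ be the predecessors of $s,t$ on their rails. We allow $a=b=o$. An *$m$-bridge* is a path from $s$ to $t$ through $m$ new agents:
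$$s-x-t\quad(m=1),\qquad s-x-y-t\quad(m=2),\qquad s-x-r-y-t\quad(m=3).$$
Agent $x$ extends the rail of $s$, and $y$ extends the rail of $t$. A $0$-bridge is just the link $st$.

**Lemma 7.** *Let $q$ be generic and let $u_s,u_t$ be oblique. After adding an $m$-bridge with $1\le m\le3$, the list extends to a stage. Its tips are $x,t,o$ if $m=1$, and $x,y,o$ otherwise. The two tips other than $o$ have oblique directions.*

*Proof.* Choose $u_x$ orthogonal to $q_x-q_s$, but not to any $q_x-q_j$ with $j\ne x,s$. This is possible because no three corners are collinear. Choose $u_y$ in the same way, orthogonal to $q_y-q_t$. Both directions are oblique.

For $m\ge2$, let $x'$ be the neighbor of $x$ on the bridge other than $s$, and let $y'$ be the neighbor of $y$ other than $t$. Append the following blocks, stopping after step 2, 4 or 5 when $m=1$, $2$ or $3$ respectively.

| Step | Agent | New directions | New functionals |
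|---|---|---|---|
| 1 | $s$ | two, completing $u_s$ to a basis | $\ell_{sx},\ \ell_{ax}$ |
| 2 | $x$ | $u_x$ | $\ell_{sx'}$, or $\ell_{tx}$ if $m=1$ |
| 3 | $t$ | two, completing $u_t$ to a basis | $\ell_{ty},\ \ell_{by}$ |
| 4 | $y$ | $u_y$ | $\ell_{ty'}$ |
| 5 | $r$ | a basis | $\ell_{rx},\ \ell_{ry},\ \ell_{xy}$ |

Each functional is sensed by its agent. At every step, $Cv=0$ implies that $v$ agrees with a rigid motion $\tau$ on the old set $\mathcal W$.

*Regularity before the last step.* Let $v\in\operatorname{range}B$ and $Cv=0$. Then $\tau$ respects $(o,u_o)$. At steps 1 and 2 it also respects $(t,u_t)$.

Suppose that $\ell_{ij}$ is in the list, with $i$ old and $j$ new, and that $v_j\perp q_i-q_j$. Then both $\tau(q_i)$ and $\tau(q_j)$ are orthogonal to $q_i-q_j$. This applies whenever $j$ has no direction yet, since then $v_j=0$. By the choice of $u_x$ and $u_y$, it also applies to $\ell_{sx}$ and $\ell_{ty}$.

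Write $\nu_{ijk}$ for a normal to the plane of $q_i,q_j,q_k$. The observation above shows that $\tau$ respects the following pins.

| After step | First pin | Second pin |
|---|---|---|
| 1 | $(x,\nu_{asx})$ | $(t,u_t)$ |
| 2, for $m\ge2$ | $(s,\nu_{sxx'})$ | $(t,u_t)$ |
| 3, for $m\ge2$ | $(y,\nu_{bty})$ | $(s,\nu_{sxx'})$ |
| 4, for $m=3$ | $(t,\nu_{tyr})$ | $(s,\nu_{sxr})$ |

In each row, let $i$ and $j$ be the agents of the first and second pins, and compute $\sigma$ with the listed directions. We have $\sigma_{ij}\ne0$ because no four corners are coplanar. We have $\sigma_{jo}\ne0$ by obliqueness in the first two rows, and by non-coplanarity in the last two. Each pair is therefore good, and $\tau=0$.

If $x$ already has its direction, then $v_x\in\mathbb Ru_x$, and $\ell_{ax}(v)=0$ gives $v_x=0$. Likewise $\ell_{by}(v)=0$ gives $v_y=0$. Hence $v=0$.

*The last step.* Let $Cv=0$ and set $w_j=v_j-\tau(q_j)$. Then $Cw=0$, and $w$ vanishes on $\mathcal W$. We claim that $w=0$.

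For $m\le2$, the vector $w_x$ is orthogonal to the directions from $x$ to $a,s,t$, so it vanishes. For $m=2$, the same holds for $w_y$ with $b,t,s$.

For $m=3$, the functionals
$$\ell_{sx},\ \ell_{ax},\ \ell_{sr},\ \ell_{ty},\ \ell_{by},\ \ell_{tr},\ \ell_{rx},\ \ell_{ry},\ \ell_{xy}\tag{10}$$
give nine equations in $(w_x,w_r,w_y)$. Their determinant is a polynomial in $q$, so it suffices to find one point where it is nonzero. As in the edge-splitting argument of Tay and Whiteley (1985), place $q_r$ at the midpoint of $q_x$ and $q_t$. Keep the other corners in general position.

The equations for $\ell_{tr}$ and $\ell_{rx}$ then imply $w_x\perp q_x-q_t$, so $w_x=0$ as before. Next, $w_y$ is orthogonal to the directions from $y$ to $b,t,x$, so $w_y=0$. Finally, $w_r$ is orthogonal to the directions from $r$ to $s,t,y$. These are independent, so $w_r=0$.

This proves the claim, and hence (S1). If also $v\in\operatorname{range}B$, then $\tau$ respects $(o,u_o)$ and two oblique pins on different rails. Thus $v=0$, and the full list is regular. ∎

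## 5. The exact number of links

### 5.1 Bracing the daisy chain

**Theorem 8.** *Let $n\ge3$. The least number of chords with which the closed daisy chain holds $q$ is*

1. *$\lfloor (n-3)/4\rfloor$ if $q$ is generic;*
2. *$\lceil (n-3)/2\rceil$ if $q$ is flat with no three collinear corners.*

*Proof.* The lower bounds are in Proposition 3, since $\lceil (n-6)/4\rceil=\lfloor (n-3)/4\rfloor$.

For generic $q$, write $n=3+4k+m$ with $0\le m\le3$. Starting from the initial stage, repeat the following round $k$ times: add a $2$-bridge, and then add a leaf with an oblique direction at the end of each rail. Finish with an $m$-bridge. Lemmas 6 and 7 give a stage containing all the agents.

The rails and the last bridge form a cycle through every agent, and we label the agents so that this cycle is the closed daisy chain. The only other links are the $k$ links $xy$ of the rounds. There are no leaves, so Lemma 4 applies.

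For flat $q$, write $n=3+2k+m$ with $m\in\{0,1\}$. Repeat the following *ladder round* $k$ times: link the two rail ends, and then add a leaf with an oblique direction at each. After the last round, link the two rail ends. If $m=1$, also add a leaf with an oblique direction at one end and link it to the other end.

The result is a cycle through every agent with $k+m=\lceil (n-3)/2\rceil$ chords. Only Lemma 6 was used to extend the stage, and it needs no genericity. Lemma 4 completes the proof. ∎

**Remark 2.** Unless $n\equiv2\pmod4$, the first statement holds for every target with no four coplanar corners. In the remaining case, the proof needs just one more condition, namely that the determinant of (10) is nonzero.

### 5.2 Choosing the graph freely

**Theorem 9.** *Let $n\ge5$. The least number of links of a graph that holds $q$ is*

1. *$\lceil (6n-9)/5\rceil$ if $q$ is generic;*
2. *$\lceil (3n-6)/2\rceil$ if $q$ is flat with no three collinear corners.*

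*Proof.* The lower bounds are in Proposition 3. In the constructions, the leaves of the final graph receive radial directions, as Lemma 4 requires.

*Generic targets.* Write $n=3+5k+m$ with $0\le m\le4$. Starting from the initial stage, repeat $k$ times: add a $3$-bridge, and then a leaf at the end of each rail. Each round adds five agents and six links. Finish as follows.

| $m$ | Final operation | Total links |
|---|---|---|
| 0 | none | $6k+2$ |
| 1 | a leaf at $o$ | $6k+3$ |
| 2 | a $2$-bridge | $6k+5$ |
| 3 | a $3$-bridge | $6k+6$ |
| 4 | a $3$-bridge, then a leaf at $x$ | $6k+7$ |

Each total equals $\lceil (6n-9)/5\rceil$. Radial directions are oblique for generic $q$, so Lemmas 6 and 7 justify every step along the rails.

For the leaf at $o$, we need the three radial pins to lock. The determinant in Lemma 5 is a polynomial in $q$. Place the three leaves at the corners of an equilateral triangle and their neighbors at its center. All six numbers $\sigma_{ij}$ are then positive, and so is the determinant. It is therefore nonzero for generic $q$.

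*Flat targets.* Write $n=3+2k+m$ with $k\ge1$ and $m\in\{0,1\}$. Perform $k$ ladder rounds and, if $m=1$, attach a last leaf $h$ to $o$. This *open ladder* has $3k+2+m=\lceil (3n-6)/2\rceil$ links. Let $s,t$ be its final rail ends, with neighbors $a,b$. We must assign corners to these roles so that the radial pins lock.

Choose $q_t,q_b$ at maximum distance among all pairs of corners. Then $\langle q_t-q_b,q_t-q_j\rangle>0$ for all $j\neq t$, so the radial direction $u_t$ is oblique. Choose any other corner as $q_s$. Choose a further corner $q_a$ so that $u_s=q_s-q_a$ is not parallel to $u_t$. There are at least two candidates, and at most one is excluded. Assign the remaining corners arbitrarily, and use oblique directions for the rail agents that are not final leaves.

In the last round, add $t$ first, which Lemma 6 allows by obliqueness. For the addition of $s$, we have $\sigma_{ts}\sigma_{to}\ne0$. The numbers $\sigma_{st}$ and $\sigma_{so}$ cannot both vanish, because $u_s$ is a nonzero vector in the plane of $q$. Thus the pins at $s$ and $t$ form a good pair. This settles the case $m=0$.

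For $m=1$, let $\Lambda_i$ be the line in the plane of $q$ through $q_i$ perpendicular to $u_i$, for $i=s,t,h$. The lines $\Lambda_s$ and $\Lambda_t$ meet in exactly one point. Exchanging the corners assigned to $o$ and $h$ replaces $\Lambda_h$ by a distinct parallel line. We may therefore assume that $\Lambda_h$ misses this point.

Let $\tau$ respect the three radial pins. Its normal component on the plane is an affine function that vanishes at three corners, so $\tau$ is a motion within the plane. It is not a nonzero translation, since $u_s$ and $u_t$ are not parallel. It is not a nonzero rotation, since the center would lie on all three lines. The pins lock, and Lemmas 6 and 4 apply. ∎

### 5.3 Handedness and scale

The coefficient $6/5$ relies on agents of degree two moving out of the plane of their triangle. To choose a side of that plane, they need a handedness.

**Proposition 10.** *Require (2) for all $Q\in O(3)$. For $n\ge5$ and generic $q$, the least number of links of a graph that holds $q$ is then $\lceil (3n-6)/2\rceil$.*

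*Proof.* For an agent of degree two, the reflection in the plane spanned by $z_i$ fixes $z_i$. Hence $f_i(z_i)$ lies in that plane. Differentiating at the target, where $f_i=0$, shows that the agent's rows of $J$ have rank at most two. The rows of every agent thus have rank at most its degree, and $3n-6\le2|\mathcal E|$.

For the converse, use the open ladder. Its radial pins lock for generic $q$, as in the first part of the proof of Theorem 9. The law (4) is $O(3)$-equivariant. So is (5) for an agent of degree three, if $F$ is obtained by orthogonalizing all three relative positions.

Only $o$ can have degree two. In that case let $s,t$ be its neighbors. Each vector $g$ that restricts $u_o$ is parallel to a plane through three corners. For generic $q$, no such plane is perpendicular to the plane of $q_s,q_o,q_t$. We can therefore take $u_o=\alpha(q_s-q_o)+\beta(q_t-q_o)$ for some $\alpha,\beta\in\mathbb R$. The single block of $o$ is realized by a constant multiple of
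$$\left(\|p_s-p_t\|^2-\|q_s-q_t\|^2\right)\left(\alpha(p_s-p_o)+\beta(p_t-p_o)\right),$$
which is $O(3)$-equivariant. ∎

**Remark 3.** In Garcia de Marina et al. (2017), only one pair of agents knows the scale. In space this feature rules out the coefficient $6/5$, even with a common handedness. Suppose that the laws of all but two agents also vanish on nearby rescaled copies of $q$. Their rows of $J$ annihilate the dilation, so the rows of each such agent have rank at most its degree. For each of the other two agents, the rank exceeds the degree by at most one. Hence $|\mathcal E|\ge(3n-8)/2$.

## 6. Examples

**The regular hexagon.** This is the shape simulated by Garcia de Marina et al. (2017). In space, its six sides leave three deformations unseen to first order, and Theorem 8 calls for two chords. Six links suffice if they are placed differently. Take the triangle $4,5,6$ and the long diagonals $14$, $25$, $36$. This is the open ladder of Theorem 9. Its lines $\Lambda_1,\Lambda_2,\Lambda_3$ are three tangents of the circumcircle, so they have no common point.

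**A generic skew 14-gon.** The construction of Theorem 8 gives the following graph, with $o=1$.

```
    2 --- 3 --- 4 --- 5 --- 6 --- 7
  /       |           |             \
1         |           |               8
  \       |           |             /
   14 -- 13 -- 12 -- 11 -- 10 --- 9
```

It has 16 links and $\delta=6$, so (8) is an equality. The best unrestricted graph has 15 links, while a minimally rigid graph has 36.

**A weakly rigid polygon that cannot be held.** Take a generic 11-gon with the single chord $\{1,6\}$. The sensed distances determine its shape to first order. Indeed, they rigidify the hexagon $1,\dots,6$, which is a triangle with a bridge of type (10). They tie each of the agents $7$ and $11$ to three corners of this hexagon, and (10) then fixes agents $8,9,10$. The framework is thus infinitesimally weakly rigid in the sense of Jing et al. (2018). However, $\delta=7$, so by (8) no admissible law stabilizes it exponentially.

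## 7. Conclusions

We have determined the number of sensing links needed in space by memoryless $C^1$ laws with a common handedness, for local exponential stability at rest. The closed daisy chain needs about one chord per four agents for a generic polygon, and one per two agents for a flat polygon with no three collinear corners. With a free choice of graph, about $6n/5$ links are necessary and sufficient for a generic shape.

Unlike the linear planar law of Garcia de Marina et al. (2017), our laws are only shown to converge locally. Their gains are computed centrally and may differ greatly in size, and we give no bound on the convergence rate. The lower bounds do not cover time-varying laws or formations that keep moving.
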